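# Linear relaxations of the achievable region of a single-station queueing network, of size independent of the load and the changeover times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the achievable region of mean queue lengths in a single-server network with $n$ classes, Poisson arrivals, Bernoulli feedback, and general service and sequence-dependent changeover times. Our approach is to apply flow conservation to a Poisson sample of the work in the system. We obtain: (1) an explicit family of linear programming relaxations, valid under all dynamic policies; (2) a proof that a member with $(nB/\delta)^{O(n)}$ variables and constraints is nearly exact, in that for each of its points $x$ some achievable vector exceeds $x$ by at most $\delta\|x\|_1$ in every coordinate; (3) an insensitivity theorem for the region under heavy load or long changeovers. The parameter $B$ bounds the service parameters, the reciprocals of the class throughputs, the normalized fourth moments, and the failure of the triangle inequality among changeovers. The size of the program depends neither on the distance to saturation nor on the magnitude of the changeover times. We do not extract a policy from its solution.

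## 1 Introduction

We consider a server that attends to several classes of jobs and loses time whenever it changes class. The *achievable region* is the set of vectors of mean queue lengths that scheduling policies can produce. With zero changeover times the linear-cost problem was solved by Klimov (1974), and it has an exact linear formulation with $O(n^2)$ variables at every load (Bertsimas, Paschalidis and Tsitsiklis (1995)). The question is what takes the place of that formulation when changeovers take time.

Boxma, Levy and Weststrate (1991) and Bertsimas and Xu (1993) studied static policies. Bertsimas and Niño-Mora (1999), our starting point, gave linear, convex and nonconvex relaxations for networks with feedback, some of them valid under dynamic policies. They reported good numerical accuracy but proved no bound on the error.

Other studies treat a limiting regime. Reiman and Wein (1998) derived a heavy-traffic approximation for two classes by assuming an averaging principle. Hu, Dong and Perry (2022) proved asymptotic optimality results for long changeovers, in systems without feedback whose visit order follows a given table.

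Two general methods also apply. Truncating the state space gives convergent approximations (Sennott (1999); Kuntz, Thomas, Stan and Barahona (2021)). However, if $\rho$ is the load and $S$ the longest mean changeover, the mean number of jobs is at least of order
$$\ell=\frac{1+S}{1-\rho},$$
and a box of that side has about $\ell^n$ states. Approximate linear programming gives small programs (Morrison and Kumar (1999); de Farias and Van Roy (2003); Veatch (2015)). Its accuracy rests on how well a chosen basis fits the unknown value function.

In this paper we construct relaxations of any prescribed relative accuracy whose size does not depend on $\ell$. Under Assumption 1 below, one formulation with one error bound covers moderate and heavy traffic, and zero, short and long changeovers. We know of no earlier relaxation with such a guarantee for systems with changeover times, even for two classes without feedback.

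The constraints are Taylor coefficients of the transform identities used by Eisenberg (1972) and Klimov (1974), expanded at a point other than the one that yields moments. Exponential test functions on the heavy-traffic scale are familiar in the analysis of fixed policies; see Varma et al. (2026). The proof of accuracy has two main steps. First, extra jobs can be absorbed cheaply by serving them during visits that a policy makes anyway. Second, the optimal cost is nearly certified by a smooth potential that depends on the workload alone, up to a term of order $1-\rho$.

Section 2 describes the model. Section 3 gives the formulation and the main theorem. Sections 4 and 5 carry out the two steps, and Section 6 completes the proof. Section 7 treats insensitivity, and Section 8 concludes.

## 2 The model: a single-station network with changeover times

The classes are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Class $i$ has external Poisson arrivals of rate $\alpha_i\geq 0$ and i.i.d. service times of mean $\beta_i>0$. A served $i$-job becomes a $k$-job with probability $p_{ik}$ and otherwise leaves, and $I-P$ is invertible. Changeovers from $i$ to $k\neq i$ take i.i.d. times of mean $s_{ik}\ge0$. All these variables are independent.

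We write $|\cdot|$ for the $\ell_1$ norm, $e_i$ for the unit vectors, and
$$\lambda=(I-P')^{-1}\alpha,\qquad V=(I-P)^{-1}\beta,\qquad \rho=\beta\cdot\lambda=V\cdot\alpha\in(0,1).$$
Thus $V_i$ is the mean total remaining work of an $i$-job. We also put
$$\varepsilon=1-\rho,\qquad S=\max_{i\ne k}s_{ik},\qquad \ell=(1+S)/\varepsilon,\qquad \kappa=1/\ell .$$

**Actions.** A server at class $i$ may serve one $i$-job, change over to another class, or wait for the next arrival. Services and changeovers are not preempted. The *nonidling* version of the model, defined when $S>0$, omits the waits. All results hold for both versions.

An action $a$ starts at position $o_a$, ends at position $d_a$, and has mean duration $t_a$. It removes a vector $r_a$ of jobs, equal to $e_i$ for a service of class $i$ and to $0$ otherwise. It adds a random vector $\eta_a$ of arriving and fed-back jobs. The queue vector $L$ must satisfy $L\ge r_a$, and it changes by $\xi_a=\eta_a-r_a$.

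Let $\iota_a=0$ for services, and $\iota_a=t_a$ for the other actions, which we call *unproductive*. Then
$$E\xi_a=t_a\alpha-(I-P')r_a,\qquad V\cdot E\xi_a=\iota_a-\varepsilon t_a. \tag{1}$$
The expected integral of the queue vector over the action is $t_a(L+b_a)$. Here $b_a=\alpha E\tau^2/(2E\tau)$ for a service or changeover of duration $\tau$, and $b_a=0$ for a wait or an action of zero duration.

**The achievable region.** Consider a nonanticipative policy in steady state, with finite mean queue lengths and a finite rate of actions. Let $\nu_a(L)$ be the rate at which it starts action $a$ with queue vector $L$. The finite measures $\nu_a$ satisfy $\sum_{a,L}t_a\nu_a(L)=1$ and, for every bounded $h$,
$$\sum_{a,L}\nu_a(L)\,\big[Eh(L+\xi_a,d_a)-h(L,o_a)\big]=0. \tag{2}$$
The vector of mean queue lengths is
$$x=\sum_{a,L}t_a\nu_a(L)(L+b_a).$$

We call any such family $\nu$ with finite $x$ an *equilibrium*. Every equilibrium is realized by the policy that picks among the actions at its position with probabilities proportional to $\nu_a(L)$. Ending a wait early gives nothing new, since (2) then holds with $\nu_a$ equal to $|\alpha|$ times the steady-state measure of the waiting states.

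The achievable region $\mathcal X$ is the convex set of all these vectors $x$. For $c\ge0$ let $Z^*(c)=\inf_{x\in\mathcal X}c\cdot x$.

By truncation and dominated convergence, (2) holds for $h=L_k$. With (1), this gives
$$\sum_L\nu_a(L)=\lambda_i\ \text{ if $a$ serves class $i$},\qquad \sum_{a,L}\iota_a\nu_a(L)=\varepsilon. \tag{3}$$

**Assumption 1.** For a number $B\ge2$:

(a) $\beta_i\ge1/B$, $V_i\le B$ and $\lambda_i\ge1/B$ for all $i$;

(b) every service and changeover time $\tau$ satisfies $E\tau^4\le B(E\tau)^4$;

(c) every closed walk through all the classes has total mean changeover time at least $S/B$.

Part (c) is automatic if $n=2$ or if the $s_{ik}$ obey the triangle inequality. The assumption lets $\rho$ approach $1$, and lets the $s_{ik}$ be arbitrarily large, small or unequal.

**Constants.** Let $0<\delta\le1/3$. The letter $K$, with or without a subscript, denotes a positive number at most $(nB/\delta)^C$, where $C$ is an absolute constant. An unsubscripted $K$ may change from line to line.

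Assumption 1 gives $B^{-3}\le|\alpha|\le|\lambda|\le B$, and the row sums of $(I-P)^{-1}$ are at most $B^2$. For $1\le q\le4$ it gives $E|\eta_a|^q\le K$ for services and waits, and $E|\eta_a|^q\le Kt_a(1+S)^{q-1}$ for changeovers. Hence every action satisfies
$$E|\kappa\eta_a|^q+|\kappa r_a|^q\le K\kappa t_a\varepsilon^{q-1}\quad(1\le q\le 4),\qquad \kappa t_a+\kappa|b_a|\le K\varepsilon. \tag{4}$$

## 3 Sampled flow conservation constraints

Fix an integer $m\ge1$ and put $\theta=m\kappa$. Give each $k$-job an independent Poisson number of *marks*, with mean $\theta V_k$. Let $\pi_L$ be the law of the vector of mark counts carried by a job vector $L$. Its coordinates are independent Poisson variables with means $\theta V_kL_k$, so
$$\pi_{L+\tilde L}=\pi_L*\pi_{\tilde L}.$$
The marks removed and added by action $a$ have the laws $\pi_a^-=\pi_{r_a}$ and $\pi_a^+=E\pi_{\eta_a}$.

The formulation has a variable $y_a(j)\ge0$ for each action $a$ and each $j\in\mathbb Z_+^n$ with $|j|\le m^2$. It stands for the rate at which $a$ starts while the jobs not entering service carry the marks $j$. The constraints are
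$$\sum_{a:\,o_a=i}(y_a*\pi_a^-)(j)=\sum_{a:\,d_a=i}(y_a*\pi_a^+)(j),\qquad i\in\mathcal N,\ |j|<m^2, \tag{5}$$
$$\sum_jy_a(j)=\lambda_i\ \text{ if $a$ serves class $i$},\qquad\sum_{a,j}\iota_ay_a(j)=\varepsilon, \tag{6}$$
$$x_k\ge\sum_{a,j}t_ay_a(j)\Big(\frac{j_k}{\theta V_k}+r_{ak}+b_{ak}\Big),\qquad k\in\mathcal N. \tag{7}$$
Let $\mathcal X_m$ be the set of $x$ for which (5)–(7) have a solution, and let $Z_m(c)=\min_{x\in\mathcal X_m}c\cdot x$. There are $O(n^2(m^2+1)^n)$ variables and constraints.

**Theorem 1 (Validity).** *For every $m$, $\mathcal X\subseteq\mathcal X_m$.*

**Proof.** Given an equilibrium, put $y_a=\sum_L\nu_a(L)\pi_{L-r_a}$. Equation (2) for $h(L,k)=1\{k=i\}\pi_L(j)$ is (5). Equations (3) give (6), and (7) holds with equality.

Now move the mass at each $j$ with $|j|>m^2$ to some $\tilde j\le j$ with $|\tilde j|=m^2$. This preserves (6) and (7), and changes no variable that occurs in (5). ■

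Our main result is that these relaxations are uniformly accurate.

**Theorem 2 (Uniform accuracy).** *There is an absolute constant $p$ with the following property. Let Assumption 1 hold, let $0<\delta\le1/3$, and let $m\ge(nB/\delta)^p$.*

*(a) For every $x\in\mathcal X_m$ there is an achievable vector $\hat x\in\mathcal X$ with*
$$\hat x_k\le x_k+\delta|x|,\qquad k\in\mathcal N.$$

*(b) If $0<\max_kc_k\le B\min_kc_k$, then*
$$Z_m(c)\le Z^*(c)\le(1+\delta)Z_m(c).$$

**Remarks.**

1. The coefficients are explicit. Put $u_k=\exp(-\theta V_k(1-\zeta_k))$, and let $\hat\tau_a$ be the Laplace transform of the duration of $a$. For a changeover, the generating function of $\pi^+_a$ in $\zeta$ is $\hat\tau_a(\sum_k\alpha_k(1-u_k))$. For a service of class $i$ this is multiplied by $1-\sum_kp_{ik}(1-u_k)$. For a wait it is $\sum_k\alpha_ku_k/|\alpha|$. The coefficients depend on the load and the changeover times, but their number does not.

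2. The formulation does not involve the cost. Part (a) therefore also applies to increasing nonlinear objectives and, with the stated slack, to upper bounds on mean queue lengths.

3. The weights $V_k$ are essential to our proof. They make the law of the total number of marks depend on $L$ only through the workload $V\cdot L$. The leading sampling error is then proportional to the workload drift (1), whose absolute value averages at most $2\varepsilon$ per unit time.

Assumption 1 is in force from now on. In Sections 4 and 5 we fix $c\in[\delta,2]^n$.

## 4 Absorbing extra jobs

An *episode* is a nonanticipative rule that starts with an empty system at some position $i_0$, and stops after a bounded number of actions. Let $L^e$ be its final queue vector. Summing over its actions, put
$$H=E\sum t_a\,c\cdot(L+b_a),\qquad D=E\sum\iota_a,\qquad Q=\frac1\varepsilon E(\ell+V\cdot L^e)^2 .$$

We want to repeat an episode forever. The difficulty is that changeovers can make an empty system extremely hard to reach. We therefore keep the leftover jobs and serve them during the visits of later episodes. Separating jobs by ancestry in this way follows Fuhrmann and Cooper (1985).

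**Proposition 1.** *There is a constant $K_0\ge1$ such that every episode with $D>0$ satisfies*
$$Z^*(c)\,D/\varepsilon\le(1+\delta)H+K_0Q .$$

**Proof.** We label jobs *regular* or *extra*, with vectors $L$ and $Y$, and write $W=V\cdot Y$. The episode is run on the regular jobs, and jobs created by its actions are regular. Jobs created by any other action are extra. We insert two kinds of operation.

- A *single service* serves one extra job at the current position.
- A *tour* goes once around the classes, back to its starting position, and serves exactly the extra jobs present when it began. This is the globally gated cycle of Boxma, Levy and Yechiali (1992).

Constants $A,R\le K$ will be chosen below, first $A$ and then $R$. A *cycle* starts at $i_0$ with $L=0$ and $W\le A\ell$, and proceeds as follows.

1. Run the episode. Before each of its actions, if $|L|\le R\ell$, repeat the following until neither case applies: if $W>A\ell$, make a tour; otherwise, if the current class has an extra job, make a single service.
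2. When the episode stops, relabel all jobs as extra and return to $i_0$.
3. Make tours until $W\le A\ell$.

During the episode's own actions, $Y$ is constant and $W\le A\ell$. If such an action starts at $i$ with $|L|\le R\ell$, then $Y_i=0$. During inserted operations, $|L|\le R\ell$.

*Cost of inserted operations.* Let $\Phi=(W^2+R\ell W)/\varepsilon$, and let $N$ be the number of jobs that an operation serves.

At the start of a tour, $\varepsilon W>A(1+S)$. By (1), the tour changes $W$ on average by at most
$$-\varepsilon\beta\cdot Y+nS\le-\varepsilon W/(2B^2),$$
provided $A\ge2nB^2$. The change is a sum of independent terms. Its variance is at most
$$K\big(|Y|+(1+S)^2\big)\le K\varepsilon W^2/A,$$
with $K$ independent of $A$. For $A$ large enough, the mean change of $W^2$ is therefore at most $-\varepsilon W^2/(4B^2)$. Also $N=|Y|\le BW$.

A single service of class $i$ changes $\Phi$ on average by at most $-\beta_i(2W+R\ell)+K/\varepsilon$, with $K$ independent of $R$. Recall that $\ell\ge1/\varepsilon$. For $R$ large enough, each operation of either kind thus lowers $\Phi$ on average by at least $N(W+R\ell)/(4B^3)$.

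The function $\Phi$ is nonnegative, and outside these operations it changes only in step 2. Its mean is at most $KQ$ both at the start of the cycle and just after step 2. Summing the drifts gives
$$E\sum_{\text{inserted}}N(W+R\ell)\le KQ. \tag{8}$$
In particular, a cycle has a finite mean number of actions.

An inserted operation has mean duration at most $KN$, since $S\le W\le BN$ for a tour. Its mean holding cost is at most $KN(W+R\ell)$. By (8), the inserted operations have total mean cost at most $KQ$. The changeover in step 2 also has mean cost at most $KQ$.

*Cost of holding extra jobs during the episode's actions.* Put
$$U(L)=(I-P')^{-1}L,\qquad \Psi=\sum_kY_kU_k(L)/\lambda_k .$$
Then $0\le U_k(L)\le B^2|L|$. By (1), an action $a$ of the episode changes $\Psi$ on average by
$$t_a|Y|-\sum_kY_kr_{ak}/\lambda_k .$$
The subtracted term vanishes unless $a$ is a service and $|L|>R\ell$. In that case it is at most $B^2A\ell\le\delta^2t_a|L|/2$, provided $R\ge2B^3A/\delta^2$.

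An inserted operation lowers $\Psi$ by at most $B^3R\ell N$. Initially $\Psi=0$, and when the episode stops $\Psi\le K\ell|L^e|$. Summing the changes and using (8), we get
$$E\sum_{\text{episode}}t_a|Y|\le\frac{\delta^2}2E\sum_{\text{episode}}t_a|L|+KQ.$$
Since $c\in[\delta,2]^n$, the whole cycle has mean cost at most $(1+\delta)H+K_0Q$.

*Steady state.* The vectors $Y$ at the starts of successive cycles form a finite Markov chain. Start it in a stationary distribution. The mean action counts of one cycle, divided by its mean duration, then form an equilibrium. By (3), the mean duration equals $1/\varepsilon$ times the mean unproductive time, so it is at least $D/\varepsilon$. The result follows. ■

As a first application, repeat waits, or round trips along a longest changeover, until their mean durations add up to at least $\ell$. This episode has $\ell\le D\le K\ell$, $H\le K\ell^2$ and $Q\le K\ell^2/\varepsilon$. Hence $\mathcal X$ is nonempty, and
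$$g:=\frac{\kappa Z^*(c)}{1+\delta}\le K. \tag{9}$$

## 5 A workload decomposition of the potential function

We now use scaled states $z=\kappa L$, and write
$$w=V\cdot z,\qquad C_a(z)=c\cdot(z+\kappa b_a),\qquad \Delta_af(z)=Ef(z+\kappa\xi_a,d_a)-f(z,o_a).$$
We have $\delta|z|\le C_a(z)\le K(1+|z|)$. A function $f$ on $\mathbb R_+^n\times\mathcal N$ is a *potential of level $\gamma$* if
$$\Delta_af(z)\ge\varepsilon\kappa t_a\big(\gamma-C_a(z)\big)\qquad\text{for all $a$ and all real }z\ge\kappa r_a. \tag{10}$$
By (2), a bounded potential of level $\gamma$ certifies that $Z^*(c)\ge\gamma\ell$. This is the potential function method of Bertsimas, Paschalidis and Tsitsiklis (1994) and Kumar and Kumar (1994). We show that a special form of potential is always nearly optimal.

**Theorem 3 (Decomposed potential).** *For $c\in[\delta,2]^n$ there is a potential of level $(1-\delta)g-7\delta$ of the form*
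$$f(z,i)=F(V\cdot z)+\varepsilon\,G(z,i).$$
*The functions $F$ and $G$ vanish when $V\cdot z\ge K$. They and their derivatives up to order three are bounded by $K$.*

The form resembles a perturbed test function (Kushner (1984)). It reflects the two time scales in the averaging principle of Coffman, Puhalskii and Reiman (1998). Here no limit is taken, and $\varepsilon$ need not be small.

### 5.1 A potential with controlled increments

**Proposition 2.** *There is a potential $f$ of level $g$ such that, for all $z\in\mathbb R^n_+$, $u\in[0,1]^n$ and $i\in\mathcal N$,*
$$(1+|z|)^2/K\le f(z,i)\le K(1+|z|)^2,\qquad |f(z+u,i)-f(z,i)|\le K(1+|z|).$$

**Proof.** On the lattice $\kappa\mathbb Z_+^n$, define $h_0=K_0(1+w)^2$ and
$$h_{T+1}(z,i)=\min\Big\{h_0(z),\ \min_a\big[\varepsilon\kappa t_aC_a(z)-\kappa g\iota_a+Eh_T(z+\kappa\xi_a,d_a)\big]\Big\},$$
where $a$ ranges over the actions feasible at $(z,i)$. The sequence is nonincreasing in $T$. The value $h_T(0,i)$ is the minimum of
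$$\varepsilon\kappa^2(H-g\ell D/\varepsilon+K_0Q)$$
over episodes that start at $i$ and have at most $T$ actions. By Proposition 1, $h_T(0,i)\ge0$.

*Monotonicity.* We show by induction that $h_T$ is nondecreasing in $z$. Let $z\le\tilde z$. If the best choice at $\tilde z$ is available at $z$, the step is immediate. Otherwise that choice is a service $a$ of class $i$, and $z_i=0$. Then $z\le\tilde z+\kappa\xi_a$ surely, so
$$h_{T+1}(z,i)\le h_T(z,i)\le Eh_T(\tilde z+\kappa\xi_a,i)\le h_{T+1}(\tilde z,i).$$
It follows that $h_T\ge0$ everywhere.

Put $f_T=h_T-gw+K_1$, with $K_1$ to be chosen. By (1),
$$f_{T+1}(z,i)=\min\Big\{f_0(z),\ \min_a\big[\varepsilon\kappa t_a(C_a(z)-g)+Ef_T(z+\kappa\xi_a,d_a)\big]\Big\}. \tag{11}$$

*Growth.* Let $w_0=2Bg/\delta$ and $v(z)=1+\delta w^2/(4B)$. Choose $K_1$ so that $f_0\ge v$ everywhere and $K_1-gw\ge v$ for $w\le w_0$.

By (1), $\Delta_a(w^2)\ge-2\varepsilon\kappa t_aw$. Since $C_a\ge\delta w/B$, for $w\ge w_0$ we have
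$$\varepsilon\kappa t_a(C_a-g)+\Delta_av\ge\varepsilon\kappa t_a\big(\delta w/(2B)-g\big)\ge0 .$$
Induction in (11), with $h_T\geq 0$ covering the case $w\le w_0$, gives $v\le f_T\le f_0$.

*Increments.* Fix a lattice vector $u\in[0,2]^n$, and put $\psi_T(z,i)=f_T(z+u,i)-f_T(z,i)$. Monotonicity of $h_T$ gives $\psi_T\ge-K$. We claim that
$$\psi_T\le K_2\sqrt{f_T}.$$
For $K_2$ large enough, the growth bounds give this wherever $w\le w_0+1$ or $f_T=f_0$. In particular it holds for $T=0$.

At any other state, let $a$ attain the minimum in (11). This action is also feasible at $z+u$. The induction hypothesis and concavity of the square root give
$$\begin{aligned}\psi_{T+1}&\le4n\varepsilon\kappa t_a+K_2\sqrt{f_{T+1}-\varepsilon\kappa t_a(C_a-g)}\\&\le K_2\sqrt{f_{T+1}}+\varepsilon\kappa t_a\Big(4n-\frac{K_2(C_a-g)}{2\sqrt{f_{T+1}}}\Big).\end{aligned}$$
Here $C_a-g\ge\delta(1+w)/(4B)$ and $\sqrt{f_{T+1}}\le K(1+w)$. A suitable $K_2$ makes the last bracket negative, which proves the claim.

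Finally, let $f=\lim_Tf_T$. By dominated convergence it satisfies (10) on the lattice. Extend it to real $z$ by rounding each coordinate down to $\kappa\mathbb Z$. Rounding commutes with the jumps, preserves $z\ge\kappa r_a$, and does not increase $C_a$. Hence (10) and the stated bounds hold for real $z$. ■

### 5.2 Smoothing and truncation

Fix a smooth probability density with compact support in $(0,1)$. Let $u$ be $\delta/n$ times a vector of independent variables with this density, and put
$$\mathcal Mf(z,i)=Ef(z+u,i).$$
An action feasible at $z$ is feasible at $z+u$, and $c\cdot u\le2\delta$. So $\mathcal M$ turns a potential of level $\gamma$ into one of level $\gamma-2\delta$. Averaging shifted subsolutions is an idea of Krylov (2000).

By differentiating the density, the derivatives of $\mathcal Mf$ at $z$ of orders one to three are at most $K$ times the oscillation of $f$ on $z+[0,1]^n$.

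**Proposition 3.** *There is a potential of level $(1-\delta)g-3\delta$ that is bounded by $K$, is $K$-Lipschitz in $z$, and vanishes for $|z|\ge K$.*

**Proof.** Let $f$ be the image under $\mathcal M$ of the potential in Proposition 2. It has level $\gamma=g-2\delta$, obeys the same quadratic bounds, and satisfies $|\nabla f|\le K(1+|z|)$.

For $M\ge1$ to be chosen, define $\phi$ on $\mathbb R$ by
$$\phi'(s)=\min\{1,(2-s/M)^+\},\qquad\phi(2M)=0.$$
Then $\phi(f)$ vanishes for $|z|\ge K_3\sqrt M$, with $K_3$ independent of $M$.

Fix $a$ and $z\ge\kappa r_a$, and set
$$X=f(z+\kappa\xi_a,d_a)-f(z,d_a),\qquad \Gamma=\varepsilon\kappa t_a(\gamma-C_a(z))-EX .$$
By (10), $f(z,d_a)-f(z,o_a)\ge\Gamma$. We also have $|X|\le K(1+|z|+|\kappa\xi_a|)|\kappa\xi_a|$. Thus (4) gives $|\Gamma|\le K\kappa t_a(1+|z|)$ and
$$E(\Gamma+X)^2\le K\varepsilon\kappa t_a(1+|z|)^2.$$

Let $s=f(z,o_a)$. Since $\phi$ is nondecreasing and $\phi'$ is $(1/M)$-Lipschitz,
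$$\Delta_a\phi(f)(z)\ge E\phi(s+\Gamma+X)-\phi(s)\ge\varepsilon\kappa t_a\Big[\phi'(s)(\gamma-C_a)-\frac{K_4(1+|z|)^2}M\Big],$$
with $K_4$ independent of $M$.

Choose $M\le K$ so large that both of the following hold:

- $s\ge M$ implies $C_a(z)\ge g$;
- $K_4(1+|z|)/M\le\delta^2$ whenever $|z|\le K_3\sqrt M+1$.

The first condition gives $\phi'(s)(\gamma-C_a)\ge\gamma-C_a$. For $|z|\le K_3\sqrt M+1$ we therefore have
$$\Delta_a\phi(f)(z)\ge\varepsilon\kappa t_a\big[\gamma-C_a-\delta^2(1+|z|)\big].$$
For larger $|z|$ the inequality also holds. Its left side is zero, because a jump lowers $|z|$ by at most $1$, and its right side is nonpositive.

As $\delta C_a\ge\delta^2|z|$, the function $(1-\delta)\phi(f)$ is a potential of level $(1-\delta)\gamma-\delta^2\ge(1-\delta)g-3\delta$. It has the required bounds. ■

### 5.3 The decomposition

**Proof of Theorem 3.** Let $f$ be given by Proposition 3. Apply (10) to the changeovers from $i$ to $k$ and from $k$ to $i$. With (4) and the Lipschitz bound, we obtain
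$$|f(z,i)-f(z,k)|\le K\varepsilon .$$
Put $\bar f=\mathcal Mf$. Its derivatives up to order three are bounded by $K$. Its values and gradients at different positions differ by at most $K\varepsilon$.

Fix $z$ in the support of $\bar f$, and let $v=\nabla\bar f(z,1)$. Let $\mu_i=\beta_i\alpha-(I-P')e_i$ be the mean jump of a service of class $i$. Apply (10) for that service at $z+\kappa e_i$, and expand about $z$. By (4), the remainder is at most $K\varepsilon\kappa$, so
$$v\cdot\mu_i\ge-K\varepsilon\qquad\text{for all }i.$$
But $\sum_i\lambda_i\mu_i=-\varepsilon\alpha$ and $\lambda_i\ge1/B$. Hence $|v\cdot\mu_i|\le K\varepsilon$ for all $i$. Since $v\cdot\mu_i=\beta_i(v\cdot\alpha)-((I-P)v)_i$, multiplication by $(I-P)^{-1}$ gives
$$|v-(v\cdot\alpha)V|\le K\varepsilon .$$

Put $F_0(w)=\bar f(we_1/V_1,1)$. The segment from $z$ to $(V\cdot z)e_1/V_1$ lies in the orthant and is orthogonal to $V$. Integrating along it shows that
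$$G_0(z,i)=\big(\bar f(z,i)-F_0(V\cdot z)\big)/\varepsilon$$
is bounded by $K$. It vanishes for $V\cdot z\ge K$.

Now $\mathcal M\bar f=F(V\cdot z)+\varepsilon G$, where $F(w)=EF_0(w+V\cdot u)$ and $G=\mathcal MG_0$. These functions have the required supports and derivative bounds. The two applications of $\mathcal M$ lower the level by $4\delta$. ■

## 6 The power of the formulation

We need two further estimates. The first measures the error made by sampling.

For $u\in\mathbb R_+^n$, let $Z_u$ have independent coordinates, with $mV_kZ_{u,k}$ Poisson of mean $mV_ku_k$. The map $\phi\mapsto E\phi(Z_u)$ is the approximation operator of Szász (1950). Write
$$\partial^m_k\phi(z)=mV_k\big[\phi(z+e_k/(mV_k))-\phi(z)\big].$$

**Proposition 4.** *If $\phi$ and its derivatives up to order three are bounded by $K$ on $\mathbb R_+^n$, then*
$$\Big|E\phi(z+Z_u)-\phi(z+u)-\sum_ku_k(\partial_k^m\phi-\partial_k\phi)(z)\Big|\le\frac{K|u|^2(1+|u|)}{\sqrt m}.$$

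**Proof.** Let $\psi(s)=E\phi(z+Z_{su})-\phi(z+su)$ for $0\le s\le1$. Then $\psi(0)=0$, and $\psi'(0)$ is the displayed sum. Moreover,
$$\psi''(s)=\sum_{k,l}u_ku_l\big[E\partial^m_k\partial^m_l\phi(z+Z_{su})-\partial_k\partial_l\phi(z+su)\big].$$
Each bracket is at most $K/m+KE|Z_{su}-su|\le K/m+K\sqrt{|u|/m}$ in absolute value. Taylor's formula finishes the proof. ■

The second estimate shows that $\ell$ is the right scale.

**Proposition 5.** *There is a number $\Lambda\ge1$, bounded by an absolute power of $nB$, such that $\ell\le\Lambda|x|$ for all $x\in\mathcal X$.*

**Proof.** In this proof $K$ does not depend on $\delta$. Let $\nu$ be an equilibrium with performance $x$.

The increments of $h=(V\cdot L)^2$ are integrable under $\nu$. So (2) extends to $h$ through the truncations $\min(h,M)$. A service of class $i$ has $E(V\cdot\xi_a)^2\ge\beta_i\sum_k\alpha_kV_k^2\ge\beta_i\rho/B$. With (1) and (3), we get
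$$2\varepsilon\,V\cdot x\ge\rho^2/B,$$
a weak form of the work decomposition law of Boxma (1989). Hence $1\le1/\varepsilon\le K|x|$.

Now let $S>0$. By Assumption 1(c), the changeovers with mean below $S/(Bn^2)$ do not form a strongly connected digraph. So there is a nonempty proper set $\mathcal C\subset\mathcal N$ that none of them leaves. By (3), the rate $\omega$ at which the server leaves $\mathcal C$ is at most $Bn^2\varepsilon/S$.

Choose $k\in\mathcal C$, put $R=S/(B^4n^2\varepsilon)$, and apply (2) to
$$h(L,i)=1\{i\notin\mathcal C\}\,\big((R-U_k(L))^+\big)^2,$$
with $U$ as in Section 4. A changeover leaving $\mathcal C$ raises $h$ by at most $R^2$. A service of a class $i\notin\mathcal C$ changes $h$ on average by at most $-2\beta_i\lambda_k(R-U_k)^++K$. No other action raises $h$.

Services outside $\mathcal C$ occupy a fraction at least $B^{-2}$ of the time, and $U_k\le B^2|L|$. Therefore
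$$\frac2B\Big(\frac R{B^2}-B^2|x|\Big)\le\omega R^2+K\le\frac R{B^3}+K .$$
It follows that $S/\varepsilon\le K(1+|x|)\le K|x|$. ■

**Proof of Theorem 2.**

*Step 1: an additive bound.* We show that if $m\ge K$, then every $x\in\mathcal X_m$ satisfies
$$Z^*(c)\le(1+3\delta)(c\cdot x+8\delta\ell)\qquad\text{for all }c\in[\delta,2]^n. \tag{12}$$

Let $y$ solve (5)–(7), and let $f=F+\varepsilon G$ be given by Theorem 3. Put $z(j)_k=j_k/(mV_k)$. If $j$ has law $\pi_L$, then $z(j)$ has the law of $Z_{\kappa L}$.

Since $V\cdot z(j)=|j|/m$ and $m\ge K$, we have $f(z(j),i)=0$ for $|j|\ge m^2$. Multiplying (5) by $f(z(j),i)$ and summing therefore gives
$$\sum_{a,j}y_a(j)\big[Ef(z(j)+Z_{\kappa\eta_a},d_a)-Ef(z(j)+Z_{\kappa r_a},o_a)\big]=0. \tag{13}$$

Adding one mark of any class raises $w$ by exactly $1/m$. Hence, at every position,
$$\partial_k^mf-\partial_kf=V_k\,\chi(w)+O(K\varepsilon/m),$$
where
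$$\chi(w)=m\big[F(w+1/m)-F(w)\big]-F'(w),\qquad|\chi|\le K/m.$$

Apply Proposition 4 with $u=\kappa\eta_a$ and with $u=\kappa r_a$. By (1) and (4), the bracket in (13) equals
$$\Delta_af(z(j)+\kappa r_a)+\kappa(\iota_a-\varepsilon t_a)\,\chi(|j|/m)+O\big(K\varepsilon\kappa t_a/\sqrt m\big).$$
By (10), it is at least
$$\varepsilon\kappa t_a\big[(1-\delta)g-7\delta-C_a(z(j)+\kappa r_a)\big]-K\kappa(\iota_a+\varepsilon t_a)/\sqrt m .$$

Constraints (6) give $\sum t_ay_a(j)=1$ and $\sum\iota_ay_a(j)=\varepsilon$. Sum against $y$, use (7), and divide by $\varepsilon\kappa$. The result is
$$\kappa\,c\cdot x\ge(1-\delta)g-7\delta-K/\sqrt m. \tag{14}$$
Once $K/\sqrt m\le\delta$, this and (9) give (12), because $(1+\delta)/(1-\delta)\le1+3\delta$.

*Step 2: from costs to the region.* Use (12) with $\delta_1=\delta/(70\Lambda)$ in place of $\delta$. This requires only $m\ge(nB/\delta)^p$ for an absolute $p$.

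Take $c=\mathbf 1$, the vector of ones. Proposition 5 gives $\ell\le2\Lambda|x|+16\Lambda\delta_1\ell$, and so $\ell\le4\Lambda|x|$. For any $c\ge0$ with $|c|=1$, it follows that
$$Z^*(c)\le Z^*(c+\delta_1\mathbf 1)\le(1+3\delta_1)\big(c\cdot x+\delta_1|x|+32\Lambda\delta_1|x|\big)<c\cdot x+\delta|x| .$$

Suppose that the convex sets $\mathcal X$ and $\{\hat x:\hat x\le x+\delta|x|\mathbf 1\}$ were disjoint. A separating hyperplane would give $c\ge0$ with $|c|=1$ and $Z^*(c)\ge c\cdot x+\delta|x|$, a contradiction. This proves (a).

Part (b) follows from Theorem 1 and from (a) with $\delta/(nB)$ in place of $\delta$, after increasing $p$. ■

## 7 Insensitivity of the achievable region

The relaxations of Bertsimas and Niño-Mora (1999) use only two moments of each distribution. Theorem 3 gives conditions under which that much information, or less, nearly determines the region.

**Theorem 4 (Insensitivity).** *There is an absolute constant $p$ with the following property. Consider two networks, in the same version of the model, that satisfy Assumption 1 and have the same $\alpha$, $P$, $\beta$ and $(s_{ik})$. Let $0<\delta\le 1/3$ and $m=(nB/\delta)^p$. Suppose that:*

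*(i) their changeover distributions agree, or $1/(1-\rho)\ge m$; and*

*(ii) their service distributions agree, or these have equal second moments and $\ell\ge m$, or $S\ge m$.*

*Then for every $x$ achievable in one network there is an $\hat x$ achievable in the other with $\hat x\le x+\delta|x|\mathbf 1$.*

**Proof.** Let $f$ be the potential of Theorem 3 for the first network. Let $\nu$ be an equilibrium of the second, with performance $x$. We compare the two sides of (10) in the two networks by expanding $f$ about $z-\kappa r_a$. The first-order terms agree, because $E\eta_a$ is the same in both.

For a changeover, the discrepancy is at most $K\varepsilon\kappa t_a$, by (4). For a service it is at most $K\kappa^2$. If the second moments of the service times agree, then so do $b_a$ and the second moments of $\eta_a$, and the discrepancy is at most $K\kappa^3$. It is zero whenever the distributions agree.

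Sum against $\nu$, use (3), and divide by $\varepsilon\kappa$. The three bounds become at most $K\varepsilon$, $K/(1+S)$ and $K/\ell$, respectively. Under (i) and (ii), the total is at most $K/m$.

Equation (2) for $h(L,i)=f(\kappa L,i)$ now yields (14), and hence (12), with $Z^*$ the optimal cost of the first network. Step 2 of the preceding proof applies unchanged. ■

## 8 Conclusions

Under Assumption 1, flow conservation for sampled work determines the optimal performance of a single-station network with changeover times to any prescribed relative accuracy. Linear constraints suffice, and their number stays bounded as the load tends to one and as the changeovers grow.

The formulation is exponential in the number of classes, and we have not optimized the exponent $p$. The result is thus a structural guarantee, and its value at small $m$ remains to be tested. Theorem 2 shows that a policy nearly matching each point of the relaxation exists. Building that policy directly from the variables $y_a(j)$ remains open.
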